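# The Joint Knowledge Gradient Can Need Exponentially Many Exact Evaluations in Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint knowledge gradient is a consistent Bayesian optimization policy for two-stage stochastic programs. We bound its expected simple regret from both sides. Evaluations are exact, the objective is drawn from a known Matérn prior of smoothness $\nu>2$ on a cube, and the environment is supported on a box on which its density is bounded below. After $n$ evaluations the regret is at most $C(\log n)^{-\gamma}$. If that box lies in the interior of the search range and the initial design is sufficiently fine, the regret is also at least $c(\log n)^{-A}$, even when the second stage is afterwards solved exactly. Under these conditions the policy needs $\exp(\varepsilon^{-\Theta(1)})$ evaluations to reach regret $\varepsilon$, whereas a Sobol' sequence needs polynomially many. The results include the knowledge gradient for maximizing an integral as a special case.

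## 1 Introduction

In a two-stage stochastic program, a design is fixed before an uncertain environment is seen, and further variables are adjusted afterwards. When the objective is an expensive simulator, the main cost is the number of evaluations.

Buckingham, Couckuyt and Branke (2024) proposed the *joint knowledge gradient* (jKG) for this problem. It evaluates where one observation most improves the expected value of the recommended design and control policy. They proved that jKG is consistent. In their experiments, mostly with exact evaluations and a Matérn-5/2 model, it clearly outperforms a Sobol' sequence that uses the same model and recommendation rule. Their theorem gives no rate, so it leaves open whether this advantage persists.

We show that it need not. For exact evaluations and a known Matérn prior with $\nu>2$, the expected regret of jKG lies between two negative powers of $\log n$. The lower bound requires a sufficiently fine initial design and an environment supported inside its search range. The Sobol' benchmark has polynomial regret in the same model.

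The cause is the average over the environment. Even an exact evaluation reveals only a small part of the value of a design, so it is very unlikely to lift a trailing design into the lead. Meanwhile, fine-tuning the leading solution always offers a gain of polynomial size. The policy can therefore spend its budget on fine-tuning while a competitor that may well be better receives only polylogarithmically many evaluations.

### 1.1 Problem statement

Let $\mathbb X=[0,1]^{d_x}$, $\mathbb Y=[0,1]^{d_y}$ and $\mathbb U=[0,1]^{d_u}$ be the ranges of the fixed, adjustable and environmental variables, with $d_x,d_u\ge1$ and $d_y\ge0$. Write $D=\mathbb X\times\mathbb Y\times\mathbb U=[0,1]^d$. The environment has a known law $P$. It is supported on a closed box $\mathbb U_0\subseteq\mathbb U$ with nonempty interior, on which it has a density bounded away from zero.

A *plan* consists of a design $x$ and a measurable policy $g:\mathbb U_0\to\mathbb Y$. We identify it with the probability measure $\pi$ given by $\pi\varphi=\int\varphi(x,g(u),u)\,P(du)$. For continuous $\varphi$, put
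$$F_\varphi(x)=\int\max_y\varphi(x,y,u)\,P(du),\qquad V(\varphi)=\max_xF_\varphi(x)=\max_\pi\pi\varphi .$$

The objective $f$ is evaluated without noise at points $z_1,z_2,\ldots\in D$. After $n$ evaluations, the recommendation is a plan $\hat\pi_n=(\hat x_n,\hat g_n)$ that maximizes the posterior mean. We study
$$R_n=\mathbb E[V(f)-\hat\pi_nf],\qquad R_n^{\rm des}=\mathbb E[V(f)-F_f(\hat x_n)].$$
The first is the expected simple regret of Buckingham et al. The second charges only for the design, as in Xie, Yi and Zheng (2021). Clearly $R_n^{\rm des}\le R_n$.

### 1.2 Related work

Consistency of the knowledge gradient was proved by Frazier, Powell and Dayanik (2009) on finite sets and by Bect, Bachoc and Ginsbourger (2019) on compact sets. For $d_y=0$, jKG is the policy for integrals of Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2022). The latter prove consistency for finitely many environments.

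Finite-time results concern finitely many alternatives (Wang and Powell, 2018; Li and Gao, 2022). Takeno (2026) bounds the regret of a different, regularized look-ahead rule and lists finite-sample analysis of the knowledge gradient for Gaussian processes as open. For one-stage problems with exact evaluations, Bull (2011) proves polynomial rates for expected improvement.

Two earlier ideas are close to our mechanism. Frazier and Powell (2010) show that one noisy measurement can be almost worthless when many together are valuable. Ryzhov (2016) shows that, with noise and finitely many alternatives, expected improvement samples suboptimal alternatives only logarithmically often. Here there is no noise, the alternatives form a correlated continuum, and the conclusion concerns Bayesian regret.

Correlation is handled by a form of the screening effect in kriging (Stein, 2002). We prove the version we need, which is uniform over designs, using the Caccioppoli argument and iteration from elliptic theory (Giaquinta, 1983). We also use the classical Ornstein–Uhlenbeck time change for square-root boundaries (Breiman, 1967).

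## 2 Background

### 2.1 Gaussian processes

Throughout, $f$ is a centered stationary Gaussian process with unit variance and a Matérn kernel $k$ of smoothness $\nu>2$. The length scales are arbitrary and known.

Let $\mathcal F_t$ be generated by the first $t$ evaluations, and write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The posterior has mean $\mu_t$, covariance $k_t$ and standard deviation $s_t(z)=k_t(z,z)^{1/2}$. Define
$$e_t^z=k_t(\cdot,z)/s_t(z),\qquad e_t=e_t^{z_{t+1}},$$
with $e_t^z=0$ at points already evaluated. Then $\mu_{t+1}=\mu_t+Z_{t+1}e_t$, where $Z_{t+1}$ is standard normal given $\mathcal F_t$.

### 2.2 Joint knowledge gradient

With $Z$ standard normal, the acquisition function and its supremum are
$$\alpha_t(z)=\mathbb E_ZV(\mu_t+Ze_t^z)-V(\mu_t),\qquad \alpha_t^*=\sup_{z\in D}\alpha_t(z).$$
Fix $\rho\in(0,1]$ and an initial design of $n_0\ge1$ distinct points. A *jKG policy* is any choice of $\mathcal F_t$-measurable points satisfying
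$$\alpha_t(z_{t+1})\ge\rho\,\alpha_t^*\qquad(t\ge n_0).\tag{1}$$
This allows arbitrary tie-breaking and approximate maximization.

## 3 Convergence rates for two-stage problems

Let $\operatorname{fill}_n=\max_{z\in D}\min_{j\le n}|z-z_j|$. We first record the benchmark. Bounds of this kind are standard (see Grünewälder et al., 2010).

**Proposition 3.1.** *There is $\theta>0$ such that every sampling rule satisfies $R_n\le C\,\mathbb E[\operatorname{fill}_n^\theta]$. In particular, a Sobol' sequence has $R_n\le Cn^{-\theta/d}$.*

Our main result is the following.

**Theorem 3.2.** *In the setting of Sections 1.1 and 2, there are exponents $0<\gamma\le A<\infty$, depending only on $\nu$ and the dimensions, with these properties.*

*(a) Every jKG policy satisfies $R_n\le C(\log n)^{-\gamma}$ for all $n>n_0$.*

*(b) Suppose that $\mathbb U_0$ lies in the interior of $\mathbb U$. There is $\varepsilon_0>0$, depending only on the kernel, the dimensions and $P$, such that every jKG policy with $\operatorname{fill}_{n_0}\le\varepsilon_0$ satisfies*
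$$R_n\ge R_n^{\rm des}\ge c(\log n)^{-A}\qquad\text{for all }n>n_0 .$$

*The constants $c,C>0$ do not depend on $n$.*

Under the hypotheses of (b), the budget needed for small regret $\varepsilon$ is therefore between $\exp(c\varepsilon^{-1/A})$ and $\exp(C\varepsilon^{-1/\gamma})$. By conditioning on the initial design, the theorem also covers a sufficiently large scrambled Sobol' initial sample.

The proofs are in Appendix A. For the lower bound, we consider a leading plan in the interior of $D$ and a challenger at a corner of $\mathbb X\times\mathbb Y$. The argument has three steps.

1. Adjusting the leader guarantees $\alpha_t^*\ge ct^{-C}$ (Lemma A.6). Evaluations near the challenger are, with boundedly many exceptions, an inferior way to obtain this gain (Lemma A.3).
2. Suppose the lead is at least one posterior standard deviation. Apart from polylogarithmically many exceptions, each evaluation near the challenger must then remove a polylogarithmic fraction of the variance of the lead (Lemma A.7). The variance of an integral can fall only polynomially in the number of evaluations (Lemma A.5), so there can be only polylogarithmically many of them.
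3. With probability at least a negative power of $\log n$, the lead stays between about one and four standard deviations up to time $n$. On this event the challenger keeps a fixed posterior chance of being better.

## 4 Discussion

Theorem 3.2 shows that one-step optimality, consistency, a correct prior and exact evaluations together do not guarantee even the efficiency of a non-adaptive design. Averaging over the environment is essential to the proof. With a deterministic environment, one evaluation reveals the value of a plan and Lemma A.5 fails.

Proposition 3.1 gives a cheap safeguard. Assigning about $n^\beta$ of the first $n$ evaluations to a Sobol' sequence, for any $0<\beta<1$, restores a polynomial rate.

The theorem is asymptotic and does not conflict with good performance on a few hundred evaluations. It concerns the exact acquisition function with fixed hyperparameters, as does the consistency theorem of Buckingham et al., and not their discretized implementation. The exponents $\gamma$ and $A$ do not match. We have also not removed the two hypotheses in (b), so the lower bound does not cover an environment that is uniform on its entire search range.

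## Appendix A Theoretical Results

### A.1 Notation and standard facts

Constants $c,C$ may change from line to line and may depend on the kernel, the dimensions, $P$ and $\rho$. In the lemmas they do not depend on the design points, the time, or the parameter $\Lambda$ introduced below. Unless stated otherwise, supremum and $C^2$ norms are taken on $D_0=\mathbb X\times\mathbb Y\times\mathbb U_0$. Put $S_t=\max_{D_0}s_t\le1$.

Let $m=\nu+d/2$, $\eta=\min(1,\nu-2)/2$ and $\theta=\eta/(2+\eta+d/2)$. We use three standard facts.

**(F1)** The reproducing kernel Hilbert space of $k$ is $H=H^m(\mathbb R^d)$. Its inner product is $\langle\varphi,\varphi'\rangle=\int a\,\hat\varphi\,\overline{\hat\varphi'}$, where $a(\xi)=c(1+|\Gamma\xi|^2)^m$ for an invertible matrix $\Gamma$. We write $\|\cdot\|$ for its norm. The space $H$ is an algebra and embeds in $C^{2,\eta}(\mathbb R^d)$. Multiplication by a smooth $\chi$ has norm at most $C\|\chi\|_{C^{\lceil m\rceil}(\mathbb R^d)}$. Unit vectors of $H$ are bounded by $1$ and are $C$-Lipschitz.

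**(F2)** All moments of $\|f\|_{C^{2,\eta}(D)}$ are finite, by the theorems of Kolmogorov and Fernique.

**(F3)** On a fixed box, the Gagliardo–Nirenberg inequalities give
$$\|\varphi\|_{C^2}\le C\|\varphi\|_{L^2}^{\theta}\|\varphi\|_{C^{2,\eta}}^{1-\theta},\qquad \|\varphi\|_{C^1}\le C\|\varphi\|_\infty^{1/2}\|\varphi\|_{C^2}^{1/2}.$$

The kernel $k_t$ reproduces the space $H_t=\{\varphi\in H:\varphi(z_j)=0,\ j\le t\}$, and the nonzero $e_t$ are orthonormal in $H$. Products of elements of $H_t$ with elements of $H$, or with smooth cutoffs, remain in $H_t$.

For a bounded linear functional $\omega$ on $H$, define
$$\operatorname{sd}_t(\omega)=\sup\{|\omega\varphi|:\varphi\in H_t,\ \|\varphi\|\le1\},\qquad \lambda_t(\omega)=\sup_{z\in D}|\omega e_t^z|.$$
The first is the posterior standard deviation of $\omega f$. The second is the largest standard deviation of the change that one evaluation can make to $\omega\mu_t$. The representer $w\in H_t$ of $\omega$ satisfies $w(z)=s_t(z)\,\omega e_t^z$. Hence
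$$\operatorname{sd}_t(\omega)^2=\omega w,\qquad |w|\le\lambda_t(\omega)\ \text{ on }D.\tag{2}$$

Let $\psi(r)=\mathbb E(Z-r)_+$, so that $ce^{-r^2}\le\psi(r)\le e^{-r^2/2}$ for $r\ge0$. Suppose $\pi^*$ is optimal for $\mu_t$ and $\pi$ is any plan. Restricting the next recommendation to these two plans gives
$$\alpha_t^*\ge\tau\psi(\Delta/\tau)\quad\text{whenever}\quad \Delta\ge(\pi^*-\pi)\mu_t,\quad 0<\tau\le\lambda_t(\pi^*-\pi).\tag{3}$$

**Lemma A.1.** *The following hold for every sampling rule.*

*(a) For every finite stopping time $T$ and $q\ge2$,*
$$\mathbb E_T\|f-\mu_T\|_{C^2}^q+\mathbb E_T\sup_{t\ge T}\|\mu_t-\mu_T\|_{C^2}^q\le C_qS_T^{\theta q}.$$

*(b) At most $Cr^{-2/\theta}$ indices $t$ satisfy $\|e_t\|_{C^2}>r$.*

*Proof.* Given $\mathcal F_T$, the process $f-\mu_T$ has the law of the kriging error for the realized design. For a fixed design, $f$ is the sum of this error and an independent centered process. By Jensen's inequality and (F2), the $C^{2,\eta}$ moments of the error are bounded uniformly over designs. The $q$th moment of its $L^2(D_0)$ norm is at most $C_qS_T^q$.

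Now (F3) and Hölder's inequality bound the first term in (a). Doob's inequality bounds the second, since $\|\mu_t-\mu_T\|_{C^2}\le\mathbb E_t\|f-\mu_T\|_{C^2}$.

For (b), Bessel's inequality gives $\sum_te_t(z)^2\le1$, so $\sum_t\|e_t\|_{L^2(D_0)}^2\le1$. By (F1) and (F3), $\|e_t\|_{C^2}\le C\|e_t\|_{L^2(D_0)}^\theta$. ∎

### A.2 The upper bounds

*Proof of Proposition 3.1.* Since $V$ is 1-Lipschitz in the supremum norm, Lemma A.1 gives
$$R_n=\mathbb E[V(f)-V(\mu_n)]\le C\,\mathbb ES_n^\theta.\tag{4}$$
Unit vectors of $H_n$ are $C$-Lipschitz and vanish on the design, so $S_n\le C\operatorname{fill}_n$. The net property of a Sobol' sequence, scrambled or not, gives $\operatorname{fill}_n\le Cn^{-1/d}$. ∎

Set $\gamma=\theta/(8+4d_u)$, and note that $\gamma<1/4$.

**Lemma A.2.** *If $\alpha_t^*\le e^{-\ell}$ and $\|\mu_t\|_\infty\le M$, where $\ell,M\ge1$, then $S_t^\theta\le C(M^2/\ell)^\gamma$.*

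*Proof.* Choose $z=(x,y,u)\in D_0$ with $s_t(z)=S_t$, and let $\varphi=e_t^z$. Then $\varphi\ge S_t/2$ within distance $cS_t$ of $z$.

Choose $x'\in\mathbb X$ with $|x'-x|\ge1/2$. Let $\pi$ and $\pi'$ have designs $x$ and $x'$ and the constant policy $y$. Take a smooth cutoff $\chi$ in the design variable, with uniformly bounded derivatives, such that $\chi(x)=1$ and $\chi(x')=0$. The function $\chi\varphi^2$ lies in $H_t$ and has norm at most $C$. Testing against it gives $\operatorname{sd}_t(\pi-\pi')\ge cS_t^{2+d_u}$.

By (2), $\operatorname{sd}_t(\pi-\pi')^2\le2\lambda_t(\pi-\pi')$. So one of $\lambda_t(\pi^*-\pi)$ and $\lambda_t(\pi^*-\pi')$ is a number $\tau$ with $cS_t^{4+2d_u}\le\tau\le2$. Applying (3) with $\Delta=2M$, and using $\tau\ge e^{-1/\tau^2}$, we obtain
$$e^{-\ell}\ge c\tau e^{-4M^2/\tau^2}\ge ce^{-5M^2/\tau^2}.$$
Thus $\tau^2\le CM^2/\ell$, which proves the lemma. ∎

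*Proof of Theorem 3.2(a).* By (1) and telescoping,
$$\rho\sum_{t=n_0}^{n-1}\mathbb E\alpha_t^*\le\mathbb E[V(\mu_n)-V(\mu_{n_0})]\le2\,\mathbb E\|f\|_\infty .$$
By Markov's inequality, outside an event of probability $Cn^{1/2}/(n-n_0)$, some $t<n$ has $\alpha_t^*\le n^{-1/2}$. For large $n$, Lemma A.2 then gives
$$S_n^\theta\le S_t^\theta\le C(M^2/\log n)^\gamma,\qquad M=1+\sup_j\|\mu_j\|_\infty .$$
Lemma A.1 with $T=0$ shows that $\mathbb EM^2\le C$. Substitution in (4) proves the bound for large $n$, and enlarging $C$ covers the rest. ∎

### A.3 Screening of distant evaluations

Let $B=\{z\in D:x_1\le1/8\}$, where $x_1$ is the first design coordinate. Let $K$ be a compact subset of the interior, in $\mathbb R^d$, of $D\setminus B$. The next lemma says that evaluations in $B$ are rarely competitive as a way of learning about $K$.

**Lemma A.3.** *For every $\epsilon>0$ there is a finite $C_{\epsilon,K}$ with the following property. For every sequence of design points, all but at most $C_{\epsilon,K}$ of the indices $t$ with $z_{t+1}\in B$ satisfy*
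$$|\omega e_t|\le\epsilon\,\lambda_t(\omega)\quad\text{for every finite signed measure }\omega\text{ on }K.\tag{5}$$

*Proof.* **Step 1: two properties of the inner product.** Fix an even integer $N>2m+d$. The derivatives of $a$ of order $N$ are integrable. Away from the origin, the convolution kernel $J$ of the inner product is therefore a function with $|J(z)|\le C|z|^{-N}$. By Young's convolution inequality,
$$|\langle\varphi,\varphi'\rangle|\le Cr^{-N}\|\varphi\|_{L^2}\|\varphi'\|_{L^2}\tag{6}$$
whenever the two supports are at distance at least $r\in(0,1]$.

For $\chi\in C_c^\infty(\mathbb R^d)$, define $T_\chi:H\to H$ by
$$\langle T_\chi\varphi,\varphi'\rangle=\langle\varphi,\chi\varphi'\rangle-\langle\chi\varphi,\varphi'\rangle .$$
Up to a constant, this form has Fourier kernel $(a(\xi)-a(\xi'))\hat\chi(\xi-\xi')$. The mean value theorem gives
$$|a(\xi)-a(\xi')|\le C(1+|\xi-\xi'|)^{2m}(1+|\xi|)^{m-1}(1+|\xi'|)^m .$$
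Young's inequality then yields
$$\|T_\chi\varphi\|\le C\|\varphi\|_{H^{m-1}}\int(1+|\xi|)^{2m}|\hat\chi(\xi)|\,d\xi.\tag{7}$$
Moreover, $T_\chi$ is compact. Its restriction to frequencies $|\xi|\le R$ is Hilbert–Schmidt, and the remainder has norm $O(1/R)$.

**Step 2: a Caccioppoli inequality.** Choose cutoffs $\chi_j$, $j\ge-1$, with values in $[0,1]$. Let $\chi_j$ equal one within distance $\frac34 2^{-j}r_0$ of $K$ and vanish beyond distance $2^{-j}r_0$, with derivatives of order $i$ bounded by $C_i2^{ij}$. Take $r_0$ so small that $\operatorname{supp}\chi_{-1}\subset D\setminus B$.

Let $w\in H_t$ represent $\omega$, and write $\lambda=\lambda_t(\omega)$. By (2), $\|w\|_{L^2(D)}\le\lambda$. Put $E_j=\|(1-\chi_j)w\|$. We claim that
$$E_0\le C\lambda.\tag{8}$$

Fix $j\ge0$ and let $\zeta=1-\chi_j$. The function $\zeta^2w$ lies in $H_t$ and vanishes on $K$, so $\langle w,\zeta^2w\rangle=0$. Hence
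$$E_j^2=\langle\zeta w,\zeta w\rangle-\langle w,\zeta^2w\rangle .$$
In the first argument of each inner product, split $w$ into
$$w_1=\chi_{j+1}w,\qquad w_2=\chi_{-1}(1-\chi_{j+1})w,\qquad w_3=(1-\chi_{-1})w.$$
Write $\lesssim$ for inequality up to a factor $C2^{jN'}$, with $N'$ fixed and large.

- The term $w_1$ contributes $-\langle w_1,\zeta^2w\rangle$. By (6), this is $\lesssim\lambda E_j$.
- The term $w_3$ contributes $\langle w_3,\chi_j\zeta w\rangle$. Since $|w_3|\le|\zeta w|$, (6) shows that this is $\lesssim\lambda E_j$.
- The term $w_2$ contributes $\langle T_{\chi_j}w_2,\zeta w\rangle$. We have $\|w_2\|_{L^2}\le\lambda$ and $\|w_2\|\le CE_{j+1}$. By (7) and Sobolev interpolation, this is $\lesssim\lambda^{1/m}E_{j+1}^{1-1/m}E_j$.

Dividing by $E_j$, if it is nonzero, and using the weighted arithmetic–geometric mean inequality gives
$$E_j\le2^{-N'm-1}E_{j+1}+C2^{jN'm}\lambda .$$
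Iterate this inequality from $j=0$. The remainder tends to zero because $E_j\le C2^{jN'}\|w\|$, and the resulting series converges. This proves (8).

**Step 3: compactness.** Let $z_{t+1}\in B$ and $\chi=\chi_{-1}$. Since $\chi w\in H_t$ vanishes at $z_{t+1}$, it is orthogonal to $e_t$. Therefore
$$\omega e_t=\omega(\chi e_t)=\langle w,\chi e_t\rangle=\langle T_\chi w,e_t\rangle .$$

We may assume $\lambda>0$. By (8) and compactness of $T_\chi$, the vector $T_\chi((1-\chi_0)w)/\lambda$ lies in a fixed compact subset of $H$. The same is true of $T_\chi(\chi_0w)/\lambda$. Indeed, $\|\chi_0w\|_{L^2}\le\lambda$, and the form
$$\langle T_\chi(\chi_0w),\varphi\rangle=\langle\chi_0w,(\chi-1)\varphi\rangle$$
is given by the kernel $J(z-z')(\chi(z')-1)$, which is square-integrable on $\operatorname{supp}\chi_0\times\mathbb R^d$.

Thus $T_\chi w/\lambda$ lies in a compact set that does not depend on $t$, $\omega$ or the design. Cover this set by finitely many balls of radius $\epsilon/2$, with centers $\varphi_i$. If (5) fails at $t$, then $|\langle\varphi_i,e_t\rangle|>\epsilon/2$ for some $i$. By Bessel's inequality, this happens for at most $4\epsilon^{-2}\sum_i\|\varphi_i\|^2$ indices. ∎

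### A.4 Two competing plans

From now on, $\mathbb U_0$ lies in the interior of $\mathbb U$. Let
$$Q_0=[0,\tfrac18]^{d_x+d_y},\qquad Q_1=[\tfrac38,\tfrac58]^{d_x+d_y},\qquad K=Q_1\times\mathbb U_0 .$$
Lemma A.3 applies to this $K$. Call an index $t$ with $z_{t+1}\in B$ *exceptional* if (5) fails for $\epsilon=\rho/2$.

Fix a smooth, compactly supported function $h$ that depends only on $(x,y)$ on $D$. On $Q_0$, let it be minus the sum of the coordinates. On $Q_1$, let it be minus the squared distance to the center of $Q_1$. Let it be negative on the rest of $\mathbb X\times\mathbb Y$.

Let $\pi^0$ be the corner plan $x=0$, $g\equiv0$. For $\Lambda\ge1$ and a small constant $\delta$, define
$$W(\varphi)=\max_{x\in[3/8,5/8]^{d_x}}F_\varphi(x),\qquad \mathcal T_r=\{\varphi:\|\varphi-\Lambda h\|_{C^2}\le r\delta\Lambda\}.$$
For plans $\pi=(x,g)$ and $\pi'=(x',g')$, put
$$\operatorname{dist}(\pi,\pi')^2=|x-x'|^2+\int|g-g'|^2dP,\qquad |\varphi|_\pi^2=|\pi\nabla_x\varphi|^2+\pi(|\nabla_y\varphi|^2).$$
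By (F1), $\operatorname{sd}_t(\pi-\pi')\le C\operatorname{dist}(\pi,\pi')$.

**Lemma A.4.** *One can fix $\delta>0$ so that the following hold for all $\Lambda\ge1$ and $\varphi,\varphi'\in\mathcal T_1$.*

*(a) $V(\varphi)=\max\{W(\varphi),\pi^0\varphi\}$. If $W(\varphi)>\pi^0\varphi$, every maximizer of $F_\varphi$ lies in $[3/8,5/8]^{d_x}$.*

*(b) $W(\varphi)$ is attained by a unique plan $\pi_\varphi=(x,g)$. The points $(x,g(u))$ lie within $1/16$ of the center of $Q_1$, the policy $g$ is $C$-Lipschitz, and $|\varphi|_{\pi_\varphi}=0$.*

*(c) We have*
$$\frac\Lambda2\operatorname{dist}(\pi_\varphi,\pi_{\varphi'})^2\le W(\varphi')-\pi_\varphi\varphi'\le\frac{|\varphi'-\varphi|_{\pi_\varphi}^2}{2\Lambda}.$$

*Proof.* Let $x$ attain either $V(\varphi)$ or $W(\varphi)$, and let $g(u)$ maximize $\varphi(x,\cdot,u)$. Since $F_\varphi(x)\ge-\delta\Lambda$, we have $\max_yh(x,y)\ge-2\delta$. Hence $h(x,g(u))\ge-4\delta$ for every $u$.

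For small $\delta$, the set $\{h\ge-4\delta\}$ in $\mathbb X\times\mathbb Y$ is contained in the union of $Q_0$ and the ball of radius $1/16$ about the center. These two sets have disjoint projections on $\mathbb X$, so the entire plan lies over one of them. On $Q_0$, the function $\varphi(\cdot,\cdot,u)$ decreases in every coordinate. This proves (a).

On $K$, the $(x,y)$-Hessian of $\varphi$ is at most $-\Lambda I$. This gives uniqueness in (b). The first-order conditions give $|\varphi|_{\pi_\varphi}=0$, and the implicit function theorem gives the Lipschitz bound.

Finally, for plans $\pi,\pi'$ supported in $K$, strong concavity gives
$$\pi'\varphi'\le\pi\varphi'+|\varphi'|_\pi\operatorname{dist}(\pi,\pi')-\tfrac\Lambda2\operatorname{dist}(\pi,\pi')^2 .$$
Apply this to $\pi_\varphi$ and $\pi_{\varphi'}$ in both orders to obtain (c). ∎

When $\mu_t\in\mathcal T_1$, write $\pi_t=\pi_{\mu_t}$. Let $N_t$ be the number of points among $z_1,\ldots,z_t$ that lie in $B$, and put $b=2+2\nu/d_u$.

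**Lemma A.5.** *Every plan $\pi$ supported in $K$ satisfies*
$$c(N_t+1)^{-b}\le\operatorname{sd}_t(\pi-\pi^0)^2\le4 .$$

*Proof.* The upper bound holds because unit vectors of $H$ are bounded by one.

The box $\mathbb U_0$ contains $N_t+1$ disjoint balls of radius $r=c(N_t+1)^{-1/d_u}\le1/8$. One of them, with center $u$, contains the environmental coordinate of no evaluated point in $B$. Rescale a fixed nonnegative smooth bump to have center $(0,0,u)$, radius $r$ and height $r^\nu$. It belongs to $H_t$, and its norm is at most $C$ because $m=\nu+d/2$. Its $\pi$-integral is zero and its $\pi^0$-integral is at least $cr^{\nu+d_u}$. ∎

The next lemma shows that the leader always offers a polynomial gain. It also shows that little remains to be gained by adjusting the leader once $\alpha_t^*$ is small.

**Lemma A.6.** *Suppose that $t\ge1$, $\mu_t\in\mathcal T_{1/2}$ and $V(\mu_t)=W(\mu_t)$. Then*
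$$\alpha_t^*\ge c\Lambda^{-1}t^{-C},\tag{9}$$
*and, for every $q\ge2$,*
$$\mathbb E_t[W(f)-\pi_tf]\le C\Lambda^{-1}\min\{1,(\Lambda\alpha_t^*)^c\}+C_q\Lambda^{1-q}S_t^{\theta q}.\tag{10}$$

*Proof.* Write $\pi_t=(\bar x,g)$. Let $\zeta(u)=(\zeta_x,\zeta_y(u))$ be a measurable direction with $|\zeta|\le1$ and constant $\zeta_x$. Define
$$\partial_\zeta\varphi=\pi_t(\zeta\cdot\nabla_{x,y}\varphi),\qquad \lambda=\lambda_t(\partial_\zeta)\le C.$$

Move the plan by $r\zeta$, where $r\le1/16$. Its posterior mean falls by at most $C\Lambda r^2$. Its value on a unit vector $e$ changes by $r\partial_\zeta e+O(r^2)$. With $r=c\lambda/\Lambda$ and $c$ small, (3) applies with $\tau=\Delta=r\lambda/2$. Thus $\alpha_t^*\ge c\lambda^2/\Lambda$.

The representer $w$ of $\partial_\zeta$ has $\|w\|\le C$. By (2) and (F3), $\partial_\zeta w\le C\lambda^{1/2}$. Consequently, for every such direction,
$$\operatorname{sd}_t(\partial_\zeta)\le C(\Lambda\alpha_t^*)^{1/8}.\tag{11}$$

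To prove (9), choose a ball in $\mathbb U_0$ of radius $r=ct^{-1/d_u}$ that contains no evaluated environment. Let $\varphi$ be the product of $x_1-\bar x_1$, a nonnegative smooth bump of height one on that ball, and a fixed cutoff equal to one on $\mathbb X\times\mathbb Y$. Then $\varphi\in H_t$ and $\|\varphi\|\le Cr^{-\lceil m\rceil}$. In the first coordinate direction, $\partial_\zeta\varphi\ge cr^{d_u}$. Comparison with (11) proves (9).

To prove (10), let $\varphi\in H_t$ have unit norm. Apply (11) with $\zeta_x=0$ and $\zeta_y(u)=c\nabla_y\varphi(\bar x,g(u),u)$. This gives
$$\pi_t(|\nabla_y\varphi|^2)\le C(\Lambda\alpha_t^*)^{1/8}.$$
The map $u\mapsto\nabla_y\varphi(\bar x,g(u),u)$ is $C$-Lipschitz, and the density of $P$ is bounded below. Its supremum norm is therefore at most $C(\Lambda\alpha_t^*)^{1/(16+8d_u)}$.

Taking the supremum over $\varphi$ bounds the posterior standard deviation of each component of $\nabla_yf$ along the plan. Inequality (11) directly bounds that of each component of $\pi_t\nabla_xf$. All these standard deviations are also at most $C$, so
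$$\mathbb E_t|f-\mu_t|_{\pi_t}^2\le C\min\{1,(\Lambda\alpha_t^*)^c\}.$$

If $\|f-\mu_t\|_{C^2}\le\delta\Lambda/2$, then $f\in\mathcal T_1$, and Lemma A.4(c) gives the first term of (10). Otherwise,
$$W(f)-\pi_tf\le2\|f-\mu_t\|_\infty\le C_q\Lambda^{1-q}\|f-\mu_t\|_{C^2}^q ,$$
and Lemma A.1 gives the second term. ∎

We can now describe when jKG evaluates near the challenger.

**Lemma A.7.** *Let $\ell\ge\log(8/\rho)$, and let $G=\pi-\pi^0$ for a plan $\pi$ supported in $K$. Suppose that*
$$\mu_t\in\mathcal T_{1/2},\qquad G\mu_t\ge\operatorname{sd}_t(G),\qquad \alpha_t^*>e^{-\ell}.$$
*If jKG chooses $z_{t+1}\in B$, the index $t$ is not exceptional, and $\|e_t\|_{C^2}\le\delta/(4\sqrt\ell)$, then*
$$\operatorname{sd}_{t+1}(G)^2\le\Bigl(1-\frac1{4\ell}\Bigr)\operatorname{sd}_t(G)^2 .$$

*Proof.* The hypotheses imply $V(\mu_t)=W(\mu_t)$. Put $\varphi_Z=\mu_t+Ze_t$. If $|Z|\le2\sqrt\ell$, then $\varphi_Z\in\mathcal T_1$, and we set $\Pi_Z=\pi_{\varphi_Z}$. Otherwise we set $\Pi_Z=\pi_t$.

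In the first case, Lemma A.4(a) gives $V(\varphi_Z)\le\Pi_Z\varphi_Z+(-G\varphi_Z)_+$. In the second, $V(\varphi_Z)\le\Pi_Z\varphi_Z+2|Z|$. Define
$$\omega=\mathbb E_Z[Z\Pi_Z],\qquad \Delta=V(\mu_t)-\mathbb E_Z\Pi_Z\mu_t\ge0 .$$
Then $\omega$ is a finite signed measure on $K$, and
$$\alpha_t(z_{t+1})\le\omega e_t-\Delta+\mathbb E_Z(-G\varphi_Z)_++2e^{-2\ell}.\tag{12}$$

After evaluating at any other point, one could also recommend $\Pi_Z$ or $\Pi_{-Z}$. Hence $\alpha_t^*\ge\lambda_t(\omega)-\Delta$. Since $t$ is not exceptional,
$$\omega e_t-\Delta\le\tfrac\rho2(\alpha_t^*+\Delta)-\Delta\le\tfrac\rho2\alpha_t^* .$$

Let $\tau=|Ge_t|\le2$, so that $\tau^2=\operatorname{sd}_t(G)^2-\operatorname{sd}_{t+1}(G)^2$. If the conclusion failed, we would have $G\mu_t\ge2\sqrt\ell\,\tau$, and so $\mathbb E_Z(-G\varphi_Z)_+\le2e^{-2\ell}$. Then (1) and (12) would give $\alpha_t^*\le8e^{-2\ell}/\rho\le e^{-\ell}$, a contradiction. ∎

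### A.5 The lower bound

We need one estimate for Brownian motion.

**Lemma A.8.** *Let $0<v_*\le v$, and let $I\subset(1,4)$ be an open interval of length at least one. Let $\beta$ be a Brownian motion such that $\beta(0)/\sqrt v$ lies in $I$, at distance at least $\epsilon$ from its endpoints. Then*
$$\mathbb P\bigl(\beta(s)/\sqrt{v-s}\in I\text{ for all }0\le s\le v-v_*\bigr)\ge c\,\epsilon\,(v_*/v)^8 .$$

*Proof.* In the time variable $\sigma=\log(v/(v-s))$, the ratio $\xi=\beta(s)/\sqrt{v-s}$ is a diffusion with unit variance and drift $\xi/2$. Put $\Sigma=\log(v/v_*)$. By Girsanov's theorem and Itô's formula, its density relative to Brownian motion on $[0,\Sigma]$ is
$$\exp\Bigl(\frac{\xi_\Sigma^2-\xi_0^2-\Sigma}{4}-\frac18\int_0^\Sigma\xi_\sigma^2\,d\sigma\Bigr).$$
On paths that remain in $I$, this is at least $e^{-4-9\Sigma/4}$.

For Brownian motion, apply optional stopping to the first Dirichlet eigenfunction of $I$, a sine arch. It shows that the probability of remaining in $I$ is at least $c\epsilon e^{-5\Sigma}$. Multiplying the two bounds proves the lemma. ∎

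*Proof of Theorem 3.2(b).* Define
$$p=2+1/\theta,\qquad p_1=pb+1,\qquad p_2=8p_1+1,\qquad p_3=2p_1+p_2+1.$$
Let $\ell_0$ be a sufficiently large constant, which may depend on $n_0$ but not on $n$. Put
$$\ell_{i+1}=\ell_i^2,\qquad \Lambda=\ell_1^{p_3}.$$
In particular, $2^i\le\log\ell_i$.

Fix $n>n_0$ and let $T_0=n_0$. For $i\ge1$, let $T_i$ be the first $t\ge n_0$ with $\alpha_t^*\le e^{-\ell_i}$, truncated at $n$. When $\mu_t\in\mathcal T_1$, define the lead functional and the standardized lead by
$$G_t=\pi_t-\pi^0,\qquad \kappa_t=G_t\mu_t/\operatorname{sd}_t(G_t).$$
Let $\mathcal A_i$ be the event that the following four conditions hold at $t=T_i$:

1. $\mu_t\in\mathcal T_{1/2-2^{-i-2}}$;
2. $1+2^{-i}\le\kappa_t\le4-2^{-i}$;
3. $N_t\le\ell_i^p$;
4. $\mathbb E_tW(f)-W(\mu_t)\le\frac12\psi(4)\operatorname{sd}_t(G_t)$.

**Step 1: $\mathcal A_0$ has positive probability.** Fix a smooth, compactly supported $h'$ that equals one on $Q_0\times\mathbb U$ and vanishes where $x_1\ge1/4$. Put $\bar s=\delta/(8\|h'\|_{C^2})$. For $|s|\le\bar s$, let $\varphi_s$ be the kernel interpolant of $\Lambda(h+sh')$ on the initial design.

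The interpolation error lies in $H_{n_0}$ and has norm at most $C\Lambda$. By (F1) and (F3), its $C^2$ norm is at most $C\Lambda\operatorname{fill}_{n_0}^\theta$. Choose $\varepsilon_0$ so that this is at most $\Lambda\min(\delta/16,\bar s/4)$. This choice does not depend on $\Lambda$. Then
$$\varphi_s\in\mathcal T_{3/16},\qquad |W(\varphi_s)-\pi^0\varphi_s+\Lambda s|\le\Lambda\bar s/2 .$$

If $\mu_{n_0}=\varphi_s$, then $\kappa_{n_0}$ is negative for $s=\bar s$, and it exceeds $3$ for $s=-\bar s$ when $\Lambda$ is large. By Lemmas A.4(c) and A.5, it depends continuously on the initial observations. Some $s$ therefore gives $\kappa_{n_0}=5/2$, and conditions 1 and 2 hold on an open set of initial observations. This set has positive probability because those observations form a nondegenerate Gaussian vector.

Condition 3 holds for large $\ell_0$. So does condition 4: its left side is at most $C/\Lambda$ by (10), while its right side is at least $c(n_0+1)^{-b/2}$.

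**Step 2: on $\mathcal A_i$, we have**
$$\mathbb P(\mathcal A_{i+1}\mid\mathcal F_{T_i})\ge\ell_{i+1}^{-p_2}.\tag{13}$$

If $T_i=n$, then $\mathcal A_i$ implies $\mathcal A_{i+1}$. Suppose instead that $T=T_i<n$, and condition on $\mathcal F_T$. Write
$$\ell=\ell_{i+1},\qquad G=G_T,\qquad v_t=\operatorname{sd}_t(G)^2,\qquad v_*=\ell^{-p_1}.$$
The functional $G$ is held fixed throughout this step. By Lemma A.5,
$$N_t\le\ell^p\quad\Longrightarrow\quad v_t\ge v_*.\tag{14}$$
We also have
$$S_T^\theta\le C\Lambda^{1/2}\ell_i^{-\gamma}.\tag{15}$$
For $i\ge1$, this is Lemma A.2 with $M=C\Lambda$. For $i=0$, it follows from $S_T\le1$.

We now introduce three events.

*The posterior mean keeps its shape.* Let $\Omega_1$ be the event that
$$\sup_{t\ge T}\|\mu_t-\mu_T\|_{C^2}\le2^{-i-3}\delta\Lambda .$$
By Lemma A.1 and (15), it fails with probability at most $C_q(2^i\ell_i^{-\gamma})^q$. For a sufficiently large fixed $q$, this is at most $C\ell^{-p_2-1}$.

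*The leading plan hardly moves.* Consider the nonnegative martingale $L_t=\mathbb E_t[W(f)-\pi_Tf]$, $t\ge T$. We have $L_T\le C\ell^{-p_3}$. For $i=0$, this follows from (10) with $q=2$ and the choice of $\Lambda$. For $i\ge1$, use (10) with large $q$, together with (15) and $\Lambda\alpha_T^*\le\ell_i^{p_3}e^{-\ell_i}$.

By the maximal inequality, the event $\Omega_2=\{\sup_{t\ge T}L_t\le v_*^2\}$ fails with probability at most $C\ell^{-p_2-1}$.

*The lead stays moderate.* The increments of $G\mu_t$ are conditionally centered Gaussian, with predictable variances $v_t-v_{t+1}$. Insert independent Brownian bridges between these values, and continue independently after time $n$. On an enlarged probability space, this gives a Brownian motion $\beta$ with
$$G\mu_t=\beta(v_T-v_t)\qquad(T\le t\le n).$$
Let $\Omega_3$ be the event of Lemma A.8 with
$$v=v_T,\qquad I=\bigl(1+\tfrac34 2^{-i},\,4-\tfrac34 2^{-i}\bigr),\qquad \epsilon=2^{-i-2}.$$
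Its probability is at least $c2^{-i}\ell^{-8p_1}\ge2\ell^{-p_2}$.

For large $\ell_0$, the intersection $\Omega_1\cap\Omega_2\cap\Omega_3$ therefore has probability at least $\ell^{-p_2}$. We show that it implies $\mathcal A_{i+1}$. Condition 1 follows directly from $\Omega_1$.

For condition 3, we prove by induction that $N_t\le\ell^p$ for $T\le t\le T_{i+1}$. Suppose this holds at some $t<T_{i+1}$. For every $j$ with $T\le j\le t$, (14) and $\Omega_3$ give $G\mu_j\ge\sqrt{v_j}$. We also have $\mu_j\in\mathcal T_{1/2}$ and $\alpha_j^*>e^{-\ell}$. By Lemma A.7, each such $j$ with $z_{j+1}\in B$ is of one of three kinds.

- It is exceptional. There are at most $C$ of these, by Lemma A.3.
- It has $\|e_j\|_{C^2}>\delta/(4\sqrt\ell)$. There are at most $C\ell^{1/\theta}$ of these, by Lemma A.1(b).
- It has $v_{j+1}\le(1-1/(4\ell))v_j$. There are at most $1+4\ell\log(4/v_*)$ of these, because $v_T\le4$ and $v_t\ge v_*$.

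Hence
$$N_{t+1}\le\ell^{p/2}+C+C\ell^{1/\theta}+4\ell\log(4\ell^{p_1})\le\ell^p,$$
which completes the induction.

Now let $t=T_{i+1}$. By (14), $v_t\ge v_*$, so $G\mu_t/\sqrt{v_t}\in I$. Both brackets in
$$L_t=[\mathbb E_tW(f)-W(\mu_t)]+[W(\mu_t)-\pi_T\mu_t]$$
are nonnegative, so each is at most $v_*^2$. Lemma A.4(c) then gives
$$|G_t\mu_t-G\mu_t|\le v_*^2,\qquad |\operatorname{sd}_t(G_t)-\sqrt{v_t}|\le C\operatorname{dist}(\pi_t,\pi_T)\le Cv_* .$$
Thus $\kappa_t$ differs from $G\mu_t/\sqrt{v_t}$ by at most $C\sqrt{v_*}\le2^{-i-2}$, which proves condition 2. Also $\operatorname{sd}_t(G_t)\ge\sqrt{v_*}/2$, so the bound on the first bracket proves condition 4. This establishes (13).

**Step 3: the regret at time $n$.** Let $j\ge1$ be the least index for which $e^{-\ell_j}<c\Lambda^{-1}n^{-C}$, with the constants of (9). Since $\Lambda$ is fixed, $\ell_j\le C'(\log n)^2$ for a constant $C'$ independent of $n$.

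On $\mathcal A_j$, Lemma A.6 applies at time $T_j$ and gives $\alpha_{T_j}^*>e^{-\ell_j}$. Therefore $T_j=n$ on this event. By (13),
$$\mathbb P(\mathcal A_j)\ge\mathbb P(\mathcal A_0)\prod_{i=1}^j\ell_i^{-p_2}\ge\mathbb P(\mathcal A_0)\,\ell_j^{-2p_2}.$$

On $\mathcal A_j$, Lemma A.4(a) places $\hat x_n$ in $[3/8,5/8]^{d_x}$, so $F_f(\hat x_n)\le W(f)$. Moreover, $V(f)\ge\pi_nf+(-G_nf)_+$ and $\mathbb E_n\pi_nf=W(\mu_n)$. Conditions 2–4 and Lemma A.5 now give
$$\begin{aligned}
\mathbb E_n[V(f)-F_f(\hat x_n)]
&\ge\operatorname{sd}_n(G_n)\,\psi(\kappa_n)-[\mathbb E_nW(f)-W(\mu_n)]\\
&\ge\tfrac12\psi(4)\operatorname{sd}_n(G_n)\ \ge\ c\,\ell_j^{-p_1/2}.
\end{aligned}$$
Regret is nonnegative off $\mathcal A_j$, and $\mathbb P(\mathcal A_0)$ does not depend on $n$. Consequently,
$$R_n^{\rm des}\ge c\,\mathbb P(\mathcal A_0)\,\ell_j^{-2p_2-p_1/2}\ge c'(\log n)^{-(4p_2+p_1)}.$$
This proves the theorem with $A=4p_2+p_1$. ∎
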